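\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\huge Goal-oriented Transmission Scheduling: A Short Proof and a Correction of Asymptotic Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural properties of the optimal value function are used to guide learning algorithms for multi-device, multi-channel scheduling. Chen and Liu stated that this function is asymptotically convex in each age of information (AoI) whenever the cost is convex. We show that their statement, read as an exact inequality, is false even for linear costs, and we give a short proof of a corrected theorem. The proof rests on one observation: in each AoI, the value function is the sum of a convex function and a non-decreasing remainder. The remainder is bounded under a stability condition that always holds for costs of polynomial growth. The convexity inequality then holds with vanishing relative error for every convex cost, and holds exactly at large AoI unless the cost is within a constant of a linear function. Every non-constant cost of the latter kind has a counterexample. For remote estimation of unstable processes, the exact inequality needs only a finite value function. The proof uses neither value iteration nor a case analysis of optimal actions.
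\end{abstract}

\section{Introduction}\label{sec:intro}
In a goal-oriented communication system, many devices share a few unreliable channels, and each device incurs a cost that grows with its \textbf{age of information (AoI)}. The resulting Markov decision process (MDP) is usually too large to solve. It is therefore useful to know the shape of its optimal state-value function, or \textbf{optimal V function}.

\subsection{Structural Results in Transmission Scheduling}
Kadota \emph{et al.}~\cite{kadota} proved that serving the oldest device is optimal in symmetric networks. Wu \emph{et al.}~\cite{wu} obtained threshold policies for remote estimation from monotonicity and submodularity of the Q function. For several fading channels, Chen \emph{et al.}~\cite{sedrl} used value iteration to prove that the optimal V function is monotone in the AoI. They assume that the system can be stabilized. Conditions for this were studied by Liu \emph{et al.}~\cite{stability}, using a policy that serves each sensor in turn until it succeeds.

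\subsection{The Asymptotic Convexity Theorem}
Chen and Liu~\cite{source} added monotonicity in the channel states and, as their main theoretical result, asymptotic convexity in the AoI. Write $\upsilon(x)$ for the optimal V function when one device has AoI $x$ and the rest of the state is fixed. Then~\cite[Theorem~3]{source} asserts that a convex cost gives
\begin{equation}\label{eq:claim}
\alpha\upsilon(x'')+(1-\alpha)\upsilon(x')\ge\upsilon(x)
\end{equation}
whenever $x=\alpha x''+(1-\alpha)x'$ and $x'\ge x\gg x''$. The same inequality is asserted for all AoIs with two devices and one channel~\cite[Theorem~2]{source}, and for $x''\gg1$ with co-located devices~\cite[Proposition~1]{source}. The asymptotic results are argued by value iteration, a case analysis of the minimizing actions, and a growth lemma from~\cite{sedrl} that is used to discard small terms. We know of no other proof.

As exact inequalities, all three assertions are false, so we cannot prove the theorem in that form. We prove it for every convex cost up to lower-order terms, and we determine the costs for which it is exact. Our contributions are as follows.
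\begin{enumerate}
\item We split $\upsilon$ into an explicit series and a monotone remainder (Lemma~\ref{lem:split}). This gives the corrected theorem for any number of devices and channels, with an explicit meaning for $x\gg x''$ (Theorem~\ref{thm:convex}). The short proofs of these two statements are the whole argument. They assume a stability condition that is not stated in~\cite{source}, but that holds for all costs of polynomial growth and in all experiments of that paper.
\item For exponentially growing costs, including the remote estimation example of~\cite{source} with unstable processes, we prove~\eqref{eq:claim} without the stability condition (Proposition~\ref{prop:exp}).
\item We show that the restriction on the cost in the exact statement is the weakest possible, and that the stability condition cannot simply be deleted from that statement (Propositions~\ref{prop:linear} and~\ref{prop:further}).
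\end{enumerate}

Two of our ingredients are familiar. Running one policy from different initial states is a standard coupling, used for age problems in, e.g.,~\cite{inan}. Reading the shape of a value function from an envelope of policy costs goes back at least to~\cite{smallwood}. What we add is to subtract, from every policy cost, the least cost that one device can incur before its first delivery.

\textbf{Outline:} Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the scheduling problem. Section~\ref{sec:structure} contains the results and the complete proof of the main theorem. Section~\ref{sec:conclusion} concludes. The appendices prove the complementary statements.

\section{System Model}\label{sec:model}
We use the model of~\cite{source}, with $N$ devices and $M<N$ channels.

\subsection{Communication Model}
In slot $t$, device $n$ sees channel $m$ in state $g_{n,m,t}\in\{1,\dots,\bar g\}$. The matrices $\mathbf G_t=(g_{n,m,t})$ are independent and identically distributed over time. Entries of one matrix may be dependent, so co-located devices are included.

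After observing $\mathbf G_t$, the scheduler assigns the $M$ channels to $M$ distinct devices. We write $a_{n,t}=m$ if device $n$ receives channel $m$, and $a_{n,t}=0$ if it receives none. A packet sent in channel state $g$ is dropped independently with probability $\psi(g)$, where $\psi$ is non-decreasing. The mean drop rate of device $n$ on its best channel is
\[
\rho_n\triangleq\mathbb E\big[\min_m\psi(g_{n,m,t})\big].
\]

\subsection{Goal-oriented Performance Metric}
The AoI satisfies $\delta_{n,t+1}=1$ if device $n$ delivers a packet in slot $t$, and $\delta_{n,t+1}=\delta_{n,t}+1$ otherwise. The device pays $c_n(\delta_{n,t})$ in slot $t$, where $c_n$ is \textbf{positive and non-decreasing} on $\{1,2,\dots\}$.

\begin{example}[Remote state estimation~\cite{source}]\label{ex:remote}
A sensor observes a linear process with system matrix $\mathbf A$ and process noise covariance $\mathbf W$. Its cost is the mean-square error
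\[
c_n(z)=\operatorname{Tr}h^z(\bar{\mathbf P}),\qquad h(\mathbf X)=\mathbf A\mathbf X\mathbf A^\top+\mathbf W.
\]
Here $\bar{\mathbf P}$ is the steady-state error covariance of the local Kalman filter, so $h(\bar{\mathbf P})\succeq\bar{\mathbf P}\succeq0$.
\end{example}

\section{Goal-oriented Transmission Scheduling}\label{sec:problem}
The state is $\mathbf s=(\bm\delta,\mathbf G)$, its cost is $c(\mathbf s)=\sum_nc_n(\delta_n)$, and the discount factor is $\gamma\in(0,1)$.

A \textbf{policy} $\pi$ chooses $\mathbf a_t$ as a function of $\mathbf G_0,\dots,\mathbf G_t$ and the delivery outcomes before slot $t$. For a given initial state, these data determine all AoIs, so every state-feedback rule can be written in this form. The benefit is that the law of the deliveries under a fixed $\pi$ does not depend on the initial AoIs.

\begin{problem}\label{pro:main}
For each initial state $\mathbf s$, find
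\[
\upsilon^*(\mathbf s)=\inf_\pi J^\pi(\mathbf s),\quad
J^\pi(\mathbf s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tc(\mathbf s_t)\,\Big|\,\mathbf s_0=\mathbf s\Big].
\]
\end{problem}
We assume throughout that $\upsilon^*$ is finite, as is implicit in~\cite{source}.

\subsection{Value Functions for the Optimal Policy}
For a discounted MDP with countably many states, finitely many actions and non-negative costs, the Bellman equation
\begin{equation}\label{eq:bellman}
\begin{aligned}
\upsilon^*(\mathbf s)&=\min_{\mathbf a}Q(\mathbf s,\mathbf a),\\
Q(\mathbf s,\mathbf a)&\triangleq c(\mathbf s)+\gamma\,\mathbb E[\upsilon^*(\mathbf s^+)\mid\mathbf s,\mathbf a]
\end{aligned}
\end{equation}
holds, where $\mathbf s^+$ is the next state, and any stationary rule attaining the minimum is optimal~\cite{strauch}. Thus $\upsilon^*$ is the optimal V function of~\cite{source}. The convexity proof makes no further use of this fact.

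\subsection{Priority Policies}
From now on, fix a device $n$, the initial channel matrix, and the initial AoIs of the other devices. Write $\upsilon(x)$ and $J^\pi(x)$ for $\upsilon^*(\mathbf s)$ and $J^\pi(\mathbf s)$ when $\delta_n=x$. Constants and thresholds may depend on the fixed data.

Let $p_t^\pi$ be the probability that device $n$ has no delivery before slot $t$. On that event, its AoI in slot $t$ is $x+t$. Hence
\begin{equation}\label{eq:policy}
J^\pi(x)=\sum_{t\ge0}\gamma^tp_t^\pi\,c_n(x+t)+R^\pi,
\end{equation}
where $R^\pi\in[0,\infty]$ collects the cost of the other devices and the cost of device $n$ after its first delivery. \textbf{Neither $p_t^\pi$ nor $R^\pi$ depends on $x$.}

\begin{definition}[Priority policy and stability condition]\label{def:priority}
A priority policy gives device $n$ its best channel in every slot until its first delivery, and is otherwise arbitrary. Let $R$ be the infimum of $R^\pi$ over priority policies. The stability condition is $R<\infty$.
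\end{definition}

The condition asks only that serving device $n$ first need not make the cost infinite. It can be checked as follows.

\begin{lemma}[A sufficient condition for stability]\label{lem:stable}
Suppose that $c_j(z)=O(\lambda^z)$ for all $j$, where $\lambda\ge1$ and $\gamma\lambda\max_j\rho_j<1$. Then $R<\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

Taking $1<\lambda<1/\gamma$ covers all costs of polynomial growth on arbitrary channels. Taking $\lambda=1.69$ covers the experiments of~\cite{source}, whose spectral radii are below $1.3$ and whose drop rates are at most $0.2$.

\section{Structural Properties of the Optimal V Function}\label{sec:structure}
Both monotonicity and convexity come from the next lemma. It assumes neither a convex cost nor $R<\infty$.

\begin{lemma}[Decomposition of the optimal V function]\label{lem:split}
There are numbers $p_t\ge0$, with $p_0=1$, such that
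\begin{equation}\label{eq:split}
\upsilon(x)=F(x)+B(x),\quad F(x)\triangleq\sum_{t\ge0}\gamma^tp_t\,c_n(x+t),
\end{equation}
where $B$ is non-decreasing and $0\le B\le R$.
\end{lemma}
\begin{proof}
Put $p_t=\rho_n^{t-1}\min_m\psi(g_{n,m,0})$ for $t\ge1$. Device $n$ fails to deliver in slot $0$ with probability at least $\min_m\psi(g_{n,m,0})$. In each later slot, conditionally on all earlier slots, it fails with probability at least $\rho_n$. Both bounds are attained when it receives its best channel. Thus $p_t^\pi\ge p_t$ for every policy, with equality for priority policies.

In particular, $F\le\upsilon<\infty$. Subtracting $F$ from~\eqref{eq:policy} gives
\begin{equation}\label{eq:B}
B(x)=\inf_\pi\Big\{\sum_{t\ge0}\gamma^t(p_t^\pi-p_t)\,c_n(x+t)+R^\pi\Big\}.
\end{equation}
Each expression in braces is non-negative and non-decreasing in $x$, and so is their infimum. For a priority policy the expression equals $R^\pi$, so $B\le R$.
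\end{proof}

\subsection{Monotonicity of Optimal V Function}
We first recover~\cite[Lemma~2]{sedrl} and~\cite[Theorem~1]{source}. The passage from AoI states to channel states is the one used in those papers.

\begin{theorem}[Monotonicity w.r.t.\ AoI and channel states]\label{thm:mono}
The function $\upsilon^*$ is non-decreasing in every $\delta_n$ and every $g_{n,m}$.
\end{theorem}
\begin{proof}
Both terms of~\eqref{eq:split} are non-decreasing in $x$. Next, fix an action $\mathbf a$. Raising $g_{n,m}$ can only move probability from $\delta_n^+=1$ to $\delta_n^+=\delta_n+1$. The other components of $\mathbf s^+$ are independent of $\delta_n^+$ and keep their law. So $Q(\mathbf s,\mathbf a)$ does not decrease, and neither does its minimum over $\mathbf a$.
\end{proof}

\subsection{Convexity of Optimal V Function}
\begin{definition}[Convexity gap and nearly linear costs]\label{def:gap}
For positive integers $x''\le x\le x'$ and $\alpha\in[0,1]$ with $x=\alpha x''+(1-\alpha)x'$, put
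\[
\Gamma f\triangleq\alpha f(x'')+(1-\alpha)f(x')-f(x).
\]
A function $f$ is convex if $\Gamma f\ge0$ for all such triples, or equivalently if $\Delta f(z)\triangleq f(z+1)-f(z)$ is non-decreasing. It is nearly linear if $f(z)=\ell z+O(1)$ for some constant $\ell$.
\end{definition}

Inequality~\eqref{eq:claim} says that $\Gamma\upsilon\ge0$. If $x$ equals $x''$ or $x'$, then $\Gamma f=0$, so in proofs we take $x''<x<x'$. In that case,
\begin{equation}\label{eq:slope}
\frac{\Gamma f}{\alpha}=(x-x'')\frac{f(x')-f(x)}{x'-x}-\big(f(x)-f(x'')\big).
\end{equation}

\begin{theorem}[Asymptotic convexity w.r.t.\ AoI for any number of devices and channels]\label{thm:convex}
Let $c_n$ be convex and $R<\infty$. For every triple in Definition~\ref{def:gap},
\begin{equation}\label{eq:main}
\Gamma\upsilon\ge\alpha\big(D(x'',x)-R\big),
\end{equation}
where
\[
D(x'',x)\triangleq\sum_{z=x''}^{x-1}\big(\Delta c_n(x)-\Delta c_n(z)\big)\ge0.
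\]
Moreover, the following statements hold.
\begin{enumerate}
\item \textbf{Every convex cost.} As $x\to\infty$, uniformly in $x''$ and $x'$,
\[
\alpha\upsilon(x'')+(1-\alpha)\upsilon(x')\ge(1-o(1))\,\upsilon(x).
\]
\item \textbf{Exact form for $x\gg x''$.} Inequality~\eqref{eq:claim} holds for all $x'\ge x$ as soon as $D(x'',x)\ge R$. If $c_n$ is not nearly linear, this is the case for every $x''$ and all sufficiently large $x$.
\item \textbf{The regime $x''\gg1$.} As $x''\to\infty$, we have $\Gamma\upsilon\ge-o(1)$ uniformly in $x$ and $x'$. If $\liminf_{z\to\infty}\Delta^2c_n(z)>0$, then~\eqref{eq:claim} holds whenever $x''$ is sufficiently large.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $F-c_n$ is a non-negative combination of translates of $c_n$, so it is convex. Together with~\eqref{eq:slope}, this gives $\Gamma F\ge\Gamma c_n\ge\alpha D(x'',x)$. Since $B(x')\ge B(x)$, we also have $\Gamma B\ge-\alpha(B(x)-B(x''))$. Adding the two bounds,
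\begin{equation}\label{eq:fine}
\Gamma\upsilon\ge\alpha\big[D(x'',x)-\big(B(x)-B(x'')\big)\big].
\end{equation}
Now $0\le B\le R$ yields~\eqref{eq:main}.

1) By~\eqref{eq:main}, $\Gamma\upsilon\ge-R$. If $c_n$ is not constant, then $\upsilon(x)\ge c_n(x)\to\infty$. If $c_n$ is constant, then so is $\upsilon$ by~\eqref{eq:policy}, and $\Gamma\upsilon=0$.

2) The first assertion is immediate from~\eqref{eq:main}. Let $\Delta c_n(z)\uparrow\ell\le\infty$. As $x\to\infty$, $D(x'',x)$ increases to $\sum_{z\ge x''}(\ell-\Delta c_n(z))$. This sum is finite only if $\ell<\infty$ and $c_n(z)-\ell z$ is bounded.

3) Since $B$ is bounded and monotone, $B(x)-B(x'')\le\sup B-B(x'')\to0$. Apply~\eqref{eq:fine} with $D(x'',x)\ge\Delta^2c_n(x-1)\ge0$.
\end{proof}

Parts 1 and 2 are the corrected form of~\cite[Theorem~3]{source}. Part 3 is the corrected form of~\cite[Proposition~1]{source}, and it does not require co-located devices. When the cost grows exponentially, both hypotheses of Theorem~\ref{thm:convex} can be dropped.

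\begin{proposition}[Exact asymptotic convexity for exponential costs]\label{prop:exp}
Suppose that $\Delta c_n(z)=\Theta(z^k\lambda^z)$ for some $k\ge0$ and $\lambda>1$. Then there is an $L$ such that~\eqref{eq:claim} holds whenever $x-x''\ge L$. This applies to Example~\ref{ex:remote} if $\mathbf A$ has spectral radius greater than one and $(\mathbf A,\mathbf W^{1/2})$ is controllable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\subsection{Limits of Exact Convexity}
Part 2 of Theorem~\ref{thm:convex} leaves out the nearly linear convex costs. Those with $\ell=0$ are constant and give $\Gamma\upsilon=0$. Each of the others has a counterexample.

\begin{proposition}[Failure for nearly linear costs]\label{prop:linear}
Let $f$ be a convex cost with $f(z)=\ell z+O(1)$ and $\ell>0$. Take $N=2$, $M=1$, $n=1$, $c_1=c_2=f$, and a common constant drop rate $\psi\in[0,1)$. For every $x''$, there is an AoI $y>x''$ of device~2 such that $\Gamma\upsilon<0$ for all $x'>x\ge y$. If $f(z)=z$, every $y>x''$ has this property, and
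\begin{equation}\label{eq:counter}
\Gamma\upsilon=-\alpha\,\frac{\gamma(1-\psi)}{(1-\gamma\psi)^2}\,(y-x'').
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

For instance, $f(z)=z$, $\psi=0$, $\gamma=1/2$ and $y=2$ give $\upsilon(1)=6$ and $\upsilon(x)=x+11/2$ for $x\ge2$. So~\eqref{eq:claim} fails with $x''=1$ for all $x'>x\ge2$. This contradicts the exact form of~\cite[Theorems~2 and~3]{source}, where linear costs are expressly allowed.

\begin{remark}[Where does the earlier argument lose exactness?]
In case (b) of~\cite[Appendix~C]{source}, the minimizing action at $x''$ is replaced by the minimizing action at $x'$. This can increase the expression that is being bounded from below. The change is neglected because the term at $x'$ is much larger. For a linear cost, however, the large terms cancel, and the neglected term decides the sign. Part 1 of Theorem~\ref{thm:convex} is a precise version of the claim with lower-order terms neglected.
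\end{remark}

Finally, linear costs are not rescued by taking $x''$ large as well, and the stability condition cannot be deleted from part 2.

\begin{proposition}[Two further counterexamples]\label{prop:further}
Let $N=2$, $M=1$ and $n=1$.
\begin{itemize}
\item[(a)] Take $c_1(z)=z$, $c_2(z)=2z$, a common constant drop rate $\psi\in(0,1)$, and any AoI $y$ of device~2. For every $x''$, we have $\Gamma\upsilon<0$ for all large $x$ and all $x'>x$.
\item[(b)] Take $\gamma=1/2$, $c_1(z)=z-\ln z$, $c_2(z)=16^z$, and $y=1$. Let devices 1 and 2 have constant drop rates $1/2$ and $0$. Then $\upsilon^*$ is finite, and both costs are convex and not nearly linear. Yet for every $x''$ and all large $x$, some $x'$ gives $\Gamma\upsilon<0$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:further}.
\end{proof}

The devices in (a) are co-located, so this example also contradicts the exact form of~\cite[Proposition~1]{source}.

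\section{Conclusion}\label{sec:conclusion}
Splitting the cost at the first delivery of one device shows that, for a convex cost and under the stability condition, the optimal V function is convex up to a bounded non-decreasing term. Asymptotic convexity follows in a few lines. For a non-constant convex cost, it is exact in all such systems if and only if the cost is not nearly linear. This supports the use of convexity at large AoI in the remote estimation setting of~\cite{source}. For linear costs, by contrast, \eqref{eq:policy} shows that the optimal V function is concave in each AoI. We have not examined the greedy-structure theorem or the learning algorithm of~\cite{source}.

\appendices
\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
We use the persistent serial policy of~\cite{stability}. The devices take turns in cyclic order, starting with $n$. The device whose turn it is receives its best channel until it delivers, and the other channels are assigned arbitrarily. This is a priority policy.

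Choose $\rho\in(0,1]$ with $\rho\ge\max_j\rho_j$ and $\gamma\lambda\rho<1$. In each slot after slot $0$, conditionally on the earlier slots, the current turn fails to end with probability at most $\rho$.

Fix a device $j$ and a slot $t$. Let $K\le t$ be the number of consecutive slots just before $t$ in which $j$ has no delivery, so that $\delta_{j,t}\le\delta_{j,0}+K$. If $K=k$, at most $N-1$ turns end in those $k$ slots. Mark the slots in which they end, and also slot $0$ if it is among the $k$ slots. There are at most $(k+1)^N$ possible marked sets. For each one, the probability that no turn ends in an unmarked slot is at most $\rho^{k-N}$. Hence the cost of device $j$ is at most a constant times
\[
\sum_{t\ge0}\gamma^t\sum_{k=0}^t(k+1)^N(\lambda\rho)^k
=\sum_{k\ge0}\frac{(k+1)^N(\gamma\lambda\rho)^k}{1-\gamma},
\]
which is finite. Summing over $j$ gives $R<\infty$.

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}
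Put $\phi(z)=z^k\lambda^z$. Summing increments gives $c_n=\Theta(\phi)$. Since $\phi(x+t)\le\phi(x)\phi(1+t)$, we have $c_n(x+t)\le C_0\phi(x)c_n(1+t)$ for some constant $C_0$. Applying~\eqref{eq:policy} to any policy with $J^\pi(1)<\infty$ gives $\upsilon(x)\le C\phi(x)$ for some constant $C$.

By Lemma~\ref{lem:split}, $\upsilon-c_n$ is non-decreasing. So there is an $\epsilon>0$ with $\Delta\upsilon(z)\ge\Delta c_n(z)\ge\epsilon\phi(x)$ for all $z\ge x$, once $x$ is large. Then~\eqref{eq:slope} gives
\[
\Gamma\upsilon\ge\alpha\,\phi(x)\big(\epsilon(x-x'')-C\big),
\]
which is non-negative when $x-x''$ is large.

In Example~\ref{ex:remote}, put $\mathbf K=h(\bar{\mathbf P})-\bar{\mathbf P}\succeq0$. Then $\Delta c_n(z)=\|\mathbf A^z\mathbf K^{1/2}\|_F^2$. If $\mathbf J=\mu\mathbf I+\mathbf N$ is a Jordan block with $\mu\ne0$ and $\mathbf b$ is a non-zero vector, then $\|\mathbf J^z\mathbf b\|^2=\Theta(z^{2d}|\mu|^{2z})$, where $d$ is the largest integer with $\mathbf N^d\mathbf b\ne0$. Passing to a Jordan basis and summing over blocks and columns, we see that $\Delta c_n(z)$ is either eventually zero or $\Theta(z^k\lambda^z)$ with $k\ge0$ and $\lambda>0$.

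Let $\mathbf u$ be a unit left eigenvector of $\mathbf A$ whose eigenvalue satisfies $|\mu|>1$. Controllability gives $\mathbf u^*\mathbf W\mathbf u>0$, and
\[
c_n(z)\ge\operatorname{Tr}\big(\mathbf A^{z-1}\mathbf W(\mathbf A^{z-1})^\top\big)\ge|\mu|^{2(z-1)}\mathbf u^*\mathbf W\mathbf u.
\]
So $c_n$ grows exponentially, and the second alternative holds with $\lambda>1$.

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
Write $\upsilon^*(x,y)$ for the value at AoIs $x$ and $y$. It is symmetric and, by Theorem~\ref{thm:mono}, non-decreasing. In~\eqref{eq:bellman}, the Q value of serving device~1 minus that of serving device~2 is
\[
\gamma(1-\psi)\big[\upsilon^*(1,y+1)-\upsilon^*(x+1,1)\big],
\]
which is at most zero when $x\ge y$. Thus serving the older device is optimal, as in~\cite{kadota}.

Under this rule, the initially older device is reset at the first successful transmission and the other at the second. They alternate afterwards. Exactly one success occurs in $t$ slots with probability $t(1-\psi)\psi^{t-1}$. Therefore
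\[
\upsilon^*(x,y)=F(x)+F(y)+H(\min\{x,y\})+C,
\]
where $C$ does not depend on $(x,y)$ and, with $0^0=1$,
\begin{align*}
F(z)&=\sum_{t\ge0}(\gamma\psi)^tf(z+t),\\
H(z)&=\sum_{t\ge1}\gamma^t\,t(1-\psi)\psi^{t-1}f(z+t).
\end{align*}
For $x''<y\le x<x'$, it follows that
\begin{equation}\label{eq:gapH}
\Gamma\upsilon=\Gamma F-\alpha\big(H(y)-H(x'')\big).
\end{equation}
If $f(z)=z$, then $F$ is affine and $H$ is affine with slope $\gamma(1-\psi)/(1-\gamma\psi)^2$. This proves~\eqref{eq:counter}.

In general, $f(z)-\ell z$ is convex and bounded, hence non-increasing. So $r(z)=F(z)-\ell z/(1-\gamma\psi)$ is bounded and non-increasing, and $\Gamma F=\Gamma r\le\alpha(r(1)-\inf r)$. Since $H(y)\to\infty$, the right side of~\eqref{eq:gapH} is negative for all $x'>x\ge y$ once $y$ is large.

\section{Proof of Proposition~\ref{prop:further}}\label{app:further}
(a) By~\eqref{eq:policy}, $\upsilon$ is an infimum of affine functions, so $\Delta\upsilon$ is non-increasing. It suffices to show that $\Delta\upsilon$ is not eventually constant. Indeed, $\Delta\upsilon(x)<\Delta\upsilon(x'')$ then holds for all large $x$, and~\eqref{eq:slope} gives $\Gamma\upsilon<0$.

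Suppose that $\upsilon$ is affine from $x_0$ on. Here $F$ is affine, and $B$ is bounded by Lemmas~\ref{lem:stable} and~\ref{lem:split}. So $B$ is constant from $x_0$ on. Let $\pi$ be optimal at $x=x_0+1$. By~\eqref{eq:B},
\[
B(x_0)\le B(x)-\sum_{t\ge0}\gamma^t(p_t^\pi-p_t).
\]
Hence $p_t^\pi=p_t=\psi^t$ for all $t$, which means that $\pi$ serves device~1 until it delivers. The first $T$ transmissions all fail with positive probability. The continuation of $\pi$ after these failures is therefore optimal from $(x+T,y+T)$, and it also serves device~1 until it delivers.

For $i=1,2$, let $u_i=\sum_{t\ge0}\gamma^t\operatorname{P}(\operatorname{Bin}(t,1-\psi)<i)$, so that $u_1<u_2$. The continuation costs at least $(u_1+2u_2)T$. Serving device~2 until it delivers and then device~1 costs $(2u_1+u_2)T+O(1)$. This is smaller for large $T$, a contradiction.

(b) Always serving device~2 has finite cost, so $\upsilon^*$ is finite. Here $p_t=2^{-t}$ and $F(x)\ge\frac43c_1(x)$. Given a policy, let $T$ be the first slot in which it serves device~2 if all earlier transmissions have failed. If $T=\infty$, then $R^\pi\ge\sum_t4^{-t}16^{t+1}=\infty$. Otherwise, $p_{T+1}^\pi=2^{-T}$ and $R^\pi\ge4^{-T}16^{T+1}$, so the expression in braces in~\eqref{eq:B} is at least
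\[
4^{-T-1}c_1(x)+4^{T+2}\ge4\sqrt{c_1(x)}.
\]
Thus $\upsilon(x)-\frac43x\ge4\sqrt{c_1(x)}-\frac43\ln x\to\infty$.

On the other hand, serving device~1 for $T$ slots and device~2 forever after shows that
\[
\limsup_{x\to\infty}\frac{\upsilon(x)}{x}\le\sum_{t\ge0}2^{-t-\min\{t,T\}}.
\]
Letting $T\to\infty$, we conclude that $\upsilon(x)/x\to\frac43$. By~\eqref{eq:slope},
\[
\lim_{x'\to\infty}\Gamma\upsilon=\big(\upsilon(x'')-\tfrac43x''\big)-\big(\upsilon(x)-\tfrac43x\big),
\]
which is negative for all large $x$.

\end{document}
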